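\documentclass[floatfix,reprint,nofootinbib,amsmath,amssymb,pre,letterpaper]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{listings}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\tent}{\hat{\omega}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\defn}[1]{\medskip\noindent\textbf{Definition} (\textit{#1}).}

\begin{document}

\title{Common Knowledge Oracles Without Stake:\\ Truth in Every Equilibrium When Parasitic Bets Net Out}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We construct a permissionless oracle whose truthfulness does not depend on how much is bet on its output, provided both sides of the bets can take part. It has no token, fee, identity system, or trusted arbiter. Users are rational and risk neutral, have no budget constraints or transaction costs, and commonly know the true outcome. They may hold private integer-valued bets of any size, act in coalitions, and open any number of accounts. They cannot commit to their future messages or contract on them. Suppose that, summed over all users, the true outcome is worth at least one currency unit more than each false outcome, and at most a known amount more. Then an equilibrium exists, and in \emph{every} perfect Bayesian equilibrium the oracle returns the truth with certainty and nobody pays it anything. In this setting, Williams and Peterson's conjecture that no public oracle can solve the ``parasite problem'' is false. We show that the netting threshold is exact, and that large bets rule out both bounded transfers and inexpensive dominant-strategy oracles. The incentives that exclude the lying equilibria are strict, but exponentially small in the number of users.
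\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

A smart contract cannot observe who won an election. It has to ask people, and some of those people will have money riding on the answer. The usual remedy is to make reporters put up a stake that is worth more than a lie. Williams and Peterson~\cite{WP} formalized this remedy for facts that are common knowledge. They gave three oracles in which honest reporting is an equilibrium under an \emph{economic soundness condition}: the reporters' total gain $I$ from a false output must be less than half the value of the reporting tokens.

The designer does not control $I$. Anyone can write a contract that settles on a public oracle's output without paying the oracle or telling it. Such \emph{parasitic} bets add to the prize for lying, add nothing to the stake, and in general cannot be measured~\cite{Augur}. Williams and Peterson conjectured that no public oracle can solve this problem. Ford and B\"ohme~\cite{FB} sketched a broader argument that outside bets defeat any permissionless system that relies on rationality. Recent designs keep the same form of requirement. Liu et al.~\cite{Liu} send a market to a vote only when the stake covers a known bound on the gain from manipulation, and they rely on a trusted second tier to slash liars.

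A second difficulty is that an honest equilibrium need not be the only one. In~\cite{WP} the querier decides whose tokens to destroy, and in the stage game she does not care whether she punishes liars or truth-tellers. That paper asks whether her preference can be made strict, so that only honest play remains, and whether a dominant-strategy oracle exists.

Later work shows how hard it is to single out the truth. Garratt and Monnet~\cite{GM} prove an impossibility theorem for truth-telling in simultaneous voting games. Matsushima and Noda~\cite{MN} obtain uniqueness from the possibility that some agents are intrinsically honest. Mueller-Frank and Xiong~\cite{MX} find that their notion of robust implementation requires payments in a native coin. Classical implementation theory~\cite{MR,AM} removes unwanted equilibria by playing known, distinct agents against one another. A permissionless oracle cannot tell whether two accounts belong to one person.

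\subsection{Our Approach}

A parasitic bet has two sides, and what one side gains from a lie the other loses. If both sides can take part in the oracle, then the bet drops out of the participants' \emph{total} payoff. What remains is the reason the query was made: somebody benefits from a correct answer. We show that one currency unit of this net benefit is enough, whatever the gross size of the bets.

Our oracle, $\Net$, runs a sequence of disputes with doubling bonds, as in~\cite{WP}, but puts no cap on it. If there is a dispute, the sequence is followed by an \emph{audit} in which anyone may flag any bond. Flagged bonds are destroyed. Flags have no influence on the output, so bets give nobody a reason to flag dishonestly. A small market inside the audit measures the participants' total payoff from each outcome, and uses the result to give everyone a strict reason to flag exactly the false bonds. Defending the truth is then free, while each further lie is more expensive than the last.

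Under the assumptions of Section~\ref{sec:assumptions}, and when the net benefit of the truth is positive and below a known bound, we prove the following. Honest flagging is the only behavior that survives iterated strict dominance (Theorem~\ref{th:audit}). Honest play is optimal at every point of the game, whatever a user believes about the others' bets (Theorem~\ref{th:ic}). Every equilibrium returns the truth with no dispute and no payment (Theorem~\ref{th:unique}); this is our main result. No coalition gains by a joint deviation from honest play (Theorem~\ref{th:coalition}).

We also determine where the conjecture is right. Truth in every equilibrium is achievable exactly when the net position of those who \emph{cannot} take part is smaller than the benefit of the truth (Theorem~\ref{th:threshold}). One sufficiently large bet between two users defeats any oracle with bounded transfers, and any self-financing dominant-strategy oracle with bounded charges (Theorem~\ref{th:limits}).

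Several ingredients come from earlier work. Punishment that leaves the output unchanged appears in~\cite{WP,Liu}. Eliciting preferences with a low-probability lottery, and then using small fines to discipline other messages, is due to Abreu and Matsushima~\cite{AM}. Our market combines signed additive messages, as in Walker~\cite{Walker}, with exponential weights, as in McSherry and Talwar~\cite{MT}, and uses the familiar fact that exponential demand produces a constant markup. Rewards that shrink geometrically to deter extra accounts are due to Mazorra and Della Penna~\cite{MD}. Proving efficiency by adding up what each player can guarantee is also a known technique; see Cs\'oka~\cite{Csoka}.

\section{Definitions}

\noindent\textbf{Definition} (\textit{Query and oracle}).
A \emph{query} specifies a finite set $\Omega$ of $m\ge2$ outcomes. One of them, $\theta$, is \emph{true}, and the rest are \emph{false}. The identity of $\theta$ is common knowledge among the users. An \emph{oracle} is a mechanism that returns an element of $\Omega$ and makes monetary transfers, using only the users' messages and its own coin flips.

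\defn{Party}
A \emph{party} is a user, or a coalition of users who pool their money and information. A party may open any finite number of accounts. The party who makes the query is the \emph{querier}.

\defn{Valuation}
The \emph{valuation} of party $i$ is a function $v_i:\Omega\to\mathbb{Z}$. The number $v_i(\omega)$ is everything she receives outside the oracle if it returns $\omega$, including the settlement of all her bets. Her \emph{payoff} $u_i$ is her valuation of the output plus her net transfer from the oracle, averaged over the oracle's coin flips. The \emph{net value} of $\omega$ is
\[
W(\omega)=\sum_i v_i(\omega).
\]

\noindent\textbf{Definition} (\textit{Environment}).
An \emph{environment} consists of a true outcome $\theta$ and a finite set of \emph{scenarios}, with a common prior that gives each scenario positive probability. A scenario specifies a finite set of $n\ge2$ parties, the querier, the order in which the parties get to act, and each party's private information. A party knows her own valuation and whether she is the querier. She need not know $n$, or anything else about the scenario.

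\defn{Net soundness condition}
Fix an integer $B\ge1$. An environment is \emph{net sound} if, in every scenario and for every false $\omega$,
\[
1\le W(\theta)-W(\omega)\le B .
\]

Bets among the parties contribute nothing to $W$, so this condition does not limit their size. In the model of~\cite{WP}, the querier gains $b$ from a true output, and the reporters' gain $I$ from a false output comes at her expense. There $W(\theta)-W(\omega)=b$ for every $I$.

\defn{Equilibrium}
An \emph{equilibrium} is a Bayesian Nash equilibrium, possibly mixed, with the following property. At every information set, reached or not, the acting party's strategy is optimal against the others' strategies for some belief about the nodes in that set.\footnote{The audit defined below has countably many actions, each with a bounded payoff to the party who takes it. Optimality there means that every action used with positive probability is a best pure action.}
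\medskip

We put no consistency requirement on beliefs. A statement about every equilibrium therefore applies to every perfect Bayesian equilibrium.

\section{Assumptions}\label{sec:assumptions}

As in~\cite{WP}, parties are rational and risk neutral, have quasilinear utility, and face no budget constraints. They have perfect recall. Sending messages and locking up funds cost nothing. Valuations are whole numbers of some unit, such as a cent, while the oracle's transfers may be fractions of that unit. Parties may engage in a finite amount of cheap talk between moves.

The platform can flip coins and collect sealed, simultaneous messages. It is censorship resistant in the following sense. Each dispute round is a finite sequence of \emph{turns}, and every party has at least one turn in it. The order is arbitrary, and a party may have many turns. Everyone sees the bonds as they are posted; it does not matter whether they see who posted them.

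We allow two kinds of binding agreement, both made before the query. Users may merge into parties, and they may sign any contracts that settle on the oracle's output. Both may be secret. We do not allow a party to bind herself to future moves in the oracle, or contracts that pay according to those moves or to the oracle's transfers. Section~\ref{sec:weak} discusses this restriction.

Our oracle knows only $\Omega$ and $B$. It knows no bound on the bets or on the number of parties.

\section{The Audit}

\subsection{Motivation}

Suppose that bonds have been posted behind conflicting outcomes, and that we want to destroy the false ones. A vote will not do, because the owner of a large bond has a large interest in the vote. We instead let a single flag destroy a bond, and we give the proceeds to nobody. The owner cannot prevent the flag, and a party who flags someone else's bond neither gains nor loses from its destruction. An arbitrarily small reward will now determine what is flagged.

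To pay that reward we need a signal of the truth. We obtain one by selling a small probability of changing the output. If the probability is exponential in the sum of the bids, then each party's best bid is her value less a fixed markdown $\tau$. The bets cancel when the bids are added. The markdowns, of which there is an unknown number, disappear when the sum is reduced modulo $\tau$.

\subsection{Construction}

Set
\[
\tau=2B+1,\qquad \delta=\frac{1}{m\tau},\qquad \rho=\frac{\delta}{3\tau}.
\]

\noindent\textbf{Definition} (\textit{Audit}).
The input is a list of $T\ge2$ bonds. Bond $t$ has size $2^t$ and backs an outcome $\omega_t$, with $\omega_{t+1}\ne\omega_t$. A bond is \emph{true} or \emph{false} according to the outcome it backs. The \emph{tentative outcome} is $\tent=\omega_T$.

All accounts move simultaneously. Each may submit an integer \emph{bid}, of either sign, on each $\omega\neq\tent$, and may place any finite number of \emph{flags} on each bond. In pseudocode:

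\begin{lstlisting}
def @$Audit(\omega_1,\ldots,\omega_T)$@:
  @$\tent\leftarrow\omega_T$@
  collect sealed bids and flags

  //settle the bids
  for each @$\omega\neq\tent$@:
    @$Q(\omega)\leftarrow$@ sum of the bids on @$\omega$@
    @$g(\omega)\leftarrow\min\{1,e^{Q(\omega)/\tau}\}$@
    charge @$\delta g(\omega)\beta$@ for each bid @$\beta$@ on @$\omega$@
    @$R(\omega)\leftarrow Q(\omega)\bmod\tau$@, in @$\{-B,\ldots,B\}$@
  endfor

  //compute the finding
  @$R(\tent)\leftarrow0$@
  @$\omega^{\star}\leftarrow$@ first maximizer of @$R$@

  //settle the flags
  @$\lambda\leftarrow\min_{\omega\neq\tent}g(\omega)$@
  for @$t=1,\ldots,T$@:
    @$F_t\leftarrow$@ number of flags on bond @$t$@
    @$r_t\leftarrow\rho\lambda\,3^{-F_t}/T$@
    if @$\omega_t\neq\omega^{\star}$@: pay @$r_t$@ for each of them
    else: charge @$r_t$@ for each of them
  endfor

  //settle the bonds
  forfeit every flagged bond
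  if there are no flags: forfeit bond 1
  refund all other bonds
  burn the remaining balance

  return each @$\omega\neq\tent$@ with probability @$\delta g(\omega)$@,
    and otherwise return @$\tent$@
enddef
\end{lstlisting}

A negative charge is a payment. The final lottery is well defined because $(m-1)\delta<1$. A bid $\beta$ costs at most $\delta|\beta|$ and a flag costs at most $\rho$, so all charges can be escrowed in advance.

The \emph{finding} $\omega^\star$ affects only the flag rewards. It determines neither the output nor which bonds are forfeited, so corrupting it is worth very little even to a party with a very large bet or bond.

\section{Analysis of the Audit}

\subsection{Payoffs}

The rules depend on a party's accounts only through her total bid $\beta_i(\omega)$ on each outcome and her total number of flags on each bond. We call these totals her \emph{action}. Extra accounts give her no extra actions. Define her \emph{markdown} on $\omega\ne\tent$ to be the integer
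\[
y_i(\omega)=v_i(\omega)-v_i(\tent)-\beta_i(\omega).
\]
Let $\varphi_i$ be her net income from flags, and let $\ell_i$ be the total of her forfeited bonds. Then
\begin{align}
u_i&=v_i(\tent)+\delta\sum_{\omega\ne\tent}y_i(\omega)g(\omega)+\varphi_i-\ell_i,\label{eq:payoff}\\
Q(\omega)&=W(\omega)-W(\tent)-\sum_i y_i(\omega).\label{eq:Q}
\end{align}

\begin{lemma}\label{lem:books}
For any actions, $\sum_i|\varphi_i|\le\rho\lambda/3\le1/162$, and the audit does not run a deficit. If the environment is net sound and bonds worth $\Lambda$ are forfeited, then $\Lambda\ge2$ and
\[
\sum_i u_i\le W(\theta)-\Lambda+\frac1e+\frac1{162}.
\]
\end{lemma}

\begin{proof}
For integers $F\ge0$ we have $F3^{-F}\le1/3$. So the flag payments have total absolute value at most $\rho\lambda/3\le1/(9m\tau^2)\le1/162$. For real $Q$ we have $-Q\min\{1,e^{Q/\tau}\}\le\tau/e$. So the net payment to bidders is at most $(m-1)\delta\tau/e<1/e$. Some bond is always forfeited, and its size of at least $2$ covers both payments. Finally, no output has net value above $W(\theta)$.
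\end{proof}

\subsection{Unique Equilibrium}

\noindent\textbf{Definition} (\textit{Honest action}).
A party's \emph{honest action} is to bid $v_i(\omega)-v_i(\tent)-\tau$ on each $\omega\ne\tent$, to place one flag on each false bond, and to place no flag on any true bond.
\medskip

Say that an action is \emph{dominated} if some other action gives the party a strictly higher payoff in every scenario consistent with her information, against all remaining actions of the others.

\begin{theorem}\label{th:audit}
In a net sound environment, four rounds of removing dominated actions leave each party with only her honest action. Hence in every equilibrium, every party takes her honest action in every audit, on or off the equilibrium path. In each scenario, the honest action is also the unique best reply to the honest actions of the others.
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

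\begin{lemma}\label{lem:bonus}
In a net sound environment, suppose all parties take their honest actions. If party $i$ owns false bonds worth $L_i$, then
\[
u_i=v_i(\tent)-L_i+a,
\]
where the \emph{bonus} $a$ satisfies $0<a<1/2$ and depends neither on $i$ nor on who owns the bonds. If $\tent$ is false, then appending one true bond to the list lowers $a$.
\end{lemma}

\begin{proof}
See appendix.
\end{proof}

\textbf{Example:}
Let $\Omega=\{\texttt{Yes},\texttt{No}\}$ with $\theta=\texttt{Yes}$, and let $B=1$, so that $\tau=3$. The querier gains $1$ from a true output. Mallory owes Alice $10^9$ if the output is \texttt{Yes}, and has made \texttt{No} the tentative outcome. The honest bids on \texttt{Yes} are $-2$ from the querier, $10^9-3$ from Alice, and $-10^9-3$ from Mallory. Their sum is $-8\equiv1\pmod3$, so the finding is \texttt{Yes}. Mallory could change the finding by altering her bid, but that would not save her bonds.

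\section{The Net Oracle, $\Net$}

\subsection{Motivation}

By Theorem~\ref{th:audit}, parties expect an audit to destroy every false bond and refund every true one. The audit rarely corrects a false tentative outcome, so that job falls to the disputes that precede it. We let those continue for as long as anybody wishes. A liar must give up once the next bond is large compared with her bet, and the oracle does not need to know when that will be.

\subsection{Construction}

The querier proposes an outcome and posts the first bond. In each round, a party whose turn it is may pass, or may \emph{dispute} by posting the next bond behind a different outcome. A dispute starts a new round. The sequence ends when a whole round goes by without one. In pseudocode:

\begin{lstlisting}
def @$\Net(\Omega)$@:
  the querier names @$\omega_1$@ and posts a bond of 2
  @$T\leftarrow1$@

  while someone disputes in round @$T$@:
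    she names @$\omega_{T+1}\neq\omega_T$@ and posts @$2^{T+1}$@
    @$T\leftarrow T+1$@
  endwhile

  if @$T=1$@:
    refund the bond
    return @$\omega_1$@
  else:
    return @$Audit(\omega_1,\ldots,\omega_T)$@
  endif
enddef
\end{lstlisting}

At any moment, the tentative outcome $\tent$ is the one backed by the latest bond. If the disputes never end, then all bonds are lost and valuations are taken at some fixed default outcome. A party who posts infinitely many bonds has payoff $-\infty$.

\section{Analysis of $\Net$}

\subsection{Incentive Compatibility}

We first show that an equilibrium exists. Write $L_i$ for the total of the false bonds that party $i$ has posted so far.

\defn{Honest play}
The querier proposes $\theta$. Nobody disputes a true tentative outcome. When $\tent$ is false and $T$ bonds have been posted, party $i$ disputes in favor of $\theta$ if
\begin{align*}
v_i(\theta)-L_i&\ge v_i(\tent)&&\text{in the case }T=1,\\
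v_i(\theta)&>v_i(\tent)&&\text{in the case }T\ge2,
\end{align*}
and passes otherwise. In an audit, everyone takes her honest action. Cheap talk is ignored.
\medskip

Informally, a party corrects a lie when she gains from the correction. She needs no information about anyone else's bets to do so.

\begin{theorem}\label{th:ic}
In a net sound environment, suppose all other parties follow honest play. Then honest play is optimal for party $i$ in every scenario and after every history. In particular, honest play is an equilibrium.
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

\subsection{Unique Equilibrium Outcome}

Let $D$ be the largest value of $v_i(\omega)-v_i(\omega')$ over all scenarios, parties, and pairs of outcomes. It is finite, although the oracle does not know it. We begin by showing that liars give up.

\begin{lemma}\label{lem:stop}
In any equilibrium of a net sound environment, no party at any information set posts a false bond of size $3(D+1)$ or more with positive probability.
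\end{lemma}

\begin{proof}
Suppose party $i$ can post bond $t$, where $2^t\ge3(D+1)$. Then $t\ge2$, so she is also free to pass. Let $H_i$ be the total of her earlier true bonds. Two consecutive bonds cannot both be true, so
\[
H_i\le2^{t-1}+2^{t-3}+\cdots<\tfrac23\cdot2^t,
\]
where the sum has finitely many terms.

Suppose she posts a false bond. Either the disputes never end, or they end in an audit. In the audit the others act honestly, and she can do no better than to act honestly too (Theorem~\ref{th:audit}). In both cases she loses all her false bonds. By Lemma~\ref{lem:bonus}, her payoff is at most
\[
\max v_i+\tfrac12-L_i-2^t .
\]
Suppose instead that she passes from now on and acts honestly in any audit. Even if the others dispute forever, her payoff is at least
\[
\min v_i-L_i-H_i .
\]
The second quantity exceeds the first by at least $2^t/3-D-1/2>0$. This holds at every node of the information set, so posting the false bond is not optimal for any belief.
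\end{proof}

\begin{theorem}\label{th:unique}
In every equilibrium of $\Net$ in a net sound environment, the following happens with probability one:
\begin{itemize}
\item The querier proposes the true outcome, and nobody disputes it.
\item The oracle returns the true outcome.
\item Every party's net transfer to the oracle is zero.
\end{itemize}
\end{theorem}

\begin{proof}
Fix an equilibrium and a party $i$. Consider the following \emph{vigilant} strategy. She proposes $\theta$ if she is the querier. At each of her turns she disputes in favor of $\theta$ if the tentative outcome is false, and passes otherwise. She acts honestly in any audit.

Let her use this strategy while the others keep their equilibrium strategies. She posts no false bond, and by Lemma~\ref{lem:stop} the others post no false bond of size $3(D+1)$ or more. At least one of any two consecutive bonds is false, so the disputes end. She has a turn in the last round, so the final tentative outcome is $\theta$. If there is no audit, she gets $v_i(\theta)$. If there is one, she gets $v_i(\theta)+a$, by Theorem~\ref{th:audit} and Lemma~\ref{lem:bonus}.

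Thus party $i$ can obtain at least $v_i(\theta)$ in every scenario in which she is present. Her equilibrium strategy does at least as well in expectation. Adding these inequalities over the finitely many parties that occur in the environment gives
\begin{equation}\label{eq:sum}
\mathbb{E}\Big[\sum_i u_i-W(\theta)\Big]\ge0,
\end{equation}
where the sum runs over the parties present.

By Lemma~\ref{lem:stop}, equilibrium play is finite, so there are three cases. If $\theta$ is proposed and not disputed, the quantity inside the expectation is $0$. If a false outcome is proposed and not disputed, it is at most $-1$, by net soundness. If there is an audit, it is less than $-1$, by Lemma~\ref{lem:books}. So~\eqref{eq:sum} forces the first case to have probability one.
\end{proof}

The vigilant strategy never needs a bond larger than $6(D+1)$. We leave the sequence uncapped because the oracle does not know $D$.

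\subsection{Individual Rationality}

An account that sends no message is never charged, and in equilibrium no account is charged anything on net. The querier gets her answer for free, and every bet settles in full at the true outcome. By Lemma~\ref{lem:books} the oracle needs no subsidy, even off the equilibrium path. There is no fee for a parasitic contract to evade.

\subsection{Tenability of Net Soundness}

Net soundness can fail when some counterparties are unable to take part. We now show that no oracle tolerates more of this than $\Net$ does.

For integers $b\ge1$ and $A\ge0$, let $\mathcal{E}(b,A)$ be the class of environments, with any true outcome, in which every scenario has the following form. Party $i$ holds bets $c_i:\Omega\to\mathbb{Z}$ of arbitrary size. The querier's valuation is $c_i(\omega)+b\,\ind{\omega=\theta}$, and every other party's is $c_i(\omega)$. The sum $\sum_ic_i(\omega)$ varies by at most $A$ across outcomes. Thus $A$ bounds the net position of the absent counterparties.

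\begin{theorem}\label{th:threshold}
The following are equivalent:
\begin{enumerate}
\item Some oracle has an equilibrium in every environment in $\mathcal{E}(b,A)$, and returns the true outcome with certainty in all of these environments' equilibria.
\item $A<b$.
\end{enumerate}
\end{theorem}

\begin{proof}
For false $\omega$ we have $b-A\le W(\theta)-W(\omega)\le b+A$. If $A<b$, take $\Net$ with $B=b+A$ and apply Theorems~\ref{th:ic} and~\ref{th:unique}.

Suppose $A\ge b$. For each $\theta$, take a single scenario with two parties, in which the querier holds the bet $-b\,\ind{\omega=\theta}$ and the other party holds none. All valuations are zero, so the oracle induces the same game for every $\theta$. An equilibrium that returns $\theta$ is then also an equilibrium when $\theta$ is false.
\end{proof}

For $A=0$ this refutes the conjecture of~\cite{WP} under our assumptions: a single oracle handles parasitic bets of every size.

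\subsection{Weaknesses}\label{sec:weak}

Our oracle allows unbounded bonds, and honest play is not a dominant strategy. Neither feature can be removed, even from an oracle that knows who its users are. To see this, fix distinct outcomes $\alpha$ and $\gamma$ and a bet size $I\ge1$. Let the only parties be Alice and the querier, with valuations
\[
I\,\ind{\omega=\alpha}\quad\text{and}\quad b\,\ind{\omega=\theta}-I\,\ind{\omega=\alpha}.
\]
These environments belong to $\mathcal{E}(b,0)$.

\begin{theorem}\label{th:limits}
Suppose that, for each $\theta\in\{\alpha,\gamma\}$, an oracle has a Nash equilibrium $\sigma^\theta$ in the environment above that returns $\theta$ with certainty.
\begin{enumerate}
\item If no party's net transfer can exceed $M$ in absolute value, then $I\le b+4M$.
\item If the oracle never runs a deficit, and each $\sigma^\theta$ consists of dominant strategies and costs each party at most $\kappa$ in expected transfers, then $I\le b+2\kappa$.
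\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, let $q$ be the probability of output $\alpha$ when Alice follows $\sigma^\alpha$ and the querier follows $\sigma^\gamma$. When $\theta=\gamma$ this is a deviation by Alice, so $Iq-M\le M$. When $\theta=\alpha$ it is a deviation by the querier, so $(b-I)q-M\le b-I+M$. Adding the two inequalities gives $I\le b(1-q)+4M$.

For the second claim, take $\theta=\alpha$. Let Alice follow $\sigma^\gamma$ and the querier follow $\sigma^\alpha$. Alice's valuation does not depend on $\theta$, so her strategy is still dominant. She therefore gets at least what $\sigma^\alpha$ would give her, which is at least $I-\kappa$. The querier's strategy is dominant too, so she gets at least what switching to $\sigma^\gamma$ would give her, which is at least $-\kappa$. There is no deficit, so their payoffs sum to at most $b$. Hence $I-2\kappa\le b$.
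\end{proof}

The second claim is in the spirit of the classical conflict between dominant strategies and budget balance~\cite{GL}. It answers the dominant-strategy question of~\cite{WP} for large bets: a self-financing oracle of that kind would have to charge somebody about half the bet.

There are also weaknesses that matter for deployment. The most serious concerns commitment, which smart contracts make available~\cite{LS}. A party who could bind herself to flag true bonds, or who was paid a small amount for their destruction, would make honest disputes costly. Theorem~\ref{th:unique} says nothing about that case. Likewise, a contract that burns money when the truth is returned acts as an absent counterparty and counts toward $A$. If such positions make a false outcome the unique maximizer of $W$, by margins of at most $B$, then our proofs show that $\Net$ returns that outcome. So $\Net$ is not a substitute for stake against these attacks.

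Second, the reward for an honest flag is of order $\rho(3e)^{-n}/T$. It does not otherwise depend on the bets, but for large $n$ any transaction fee would exceed it. Geometric decay is unavoidable for prior-free rewards that deter extra accounts in dominant strategies~\cite{MD}. We do not know whether a different audit could obtain Theorem~\ref{th:unique} with incentives that are only polynomially small.

Finally, a party who gains little from the truth may have to lock up a bond comparable to the attacker's whole bet. We also assume that $\theta$ is exactly common knowledge, and dynamic mechanisms can be sensitive to small departures from that assumption~\cite{AFHKT}.

\section{Incentive Compatibility in the Cooperative Model}

A coalition formed before the query is a single party. Theorem~\ref{th:unique} therefore covers every division of the users into two or more coalitions, including coalitions that contain the querier and coalitions whose existence is secret.

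It remains to check the cooperative requirement used in~\cite{WP}, that no set of parties can raise its total payoff by deviating together. We also bound the harm done by a set that is willing to lose money. The \emph{loss} of a set $C$ of parties is $\sum_{i\in C}(v_i(\theta)-u_i)$, its shortfall relative to honest play.

\begin{theorem}\label{th:coalition}
Fix a scenario of a net sound environment. Let a nonempty set $C$ of parties, possibly all of them, behave arbitrarily while the rest follow honest play. Then the loss of $C$ is nonnegative. If the disputes end, the loss of the remaining parties is at most three times the loss of $C$.
\end{theorem}

\begin{proof}
Write $\Delta$ for the loss of $C$ and $\Delta'$ for the loss of the outsiders. Outsiders post only true bonds, so $\Delta=\infty$ if the disputes never end. Assume that they end.

Suppose $T=1$. If $\omega_1=\theta$, then $\Delta=\Delta'=0$. Otherwise the querier is in $C$, and every outsider passed, so every outsider prefers $\omega_1$ to $\theta$. Then $\Delta'\le0$, while $\Delta+\Delta'=W(\theta)-W(\omega_1)\ge1$. Both claims follow.

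Suppose $T\ge2$. If there are no outsiders, Lemma~\ref{lem:books} gives $\Delta>0$. Otherwise the outsiders flag all the false bonds. These belong to $C$ and are worth some $L\ge2$. Let $H$ be the total of the outsiders' forfeited bonds. Each outsider $j$ passed in the last round, so $v_j(\tent)\ge v_j(\theta)$, and all her markdowns are positive. By~\eqref{eq:payoff} and Lemma~\ref{lem:books},
\begin{align*}
\Delta'&\le H+\tfrac1{162},\\
\Delta+\Delta'&\ge L+H-\tfrac1e-\tfrac1{162}.
\end{align*}
Hence $\Delta>L-1/2>0$.

Each true bond other than bond $1$ directly follows a false bond of half its size. If bond $1$ is false, then $H\le2L$. If bond $1$ is true, then $H\le2L+2$, and $L\ge4$ because bond $2$ is false. In both cases $H+1/162\le3(L-1/2)$, so $\Delta'\le3\Delta$.
\end{proof}

\section{Conclusion}

For rational users with unconstrained budgets, who can contract on an oracle's output but cannot commit to or contract on their messages, the gross amount bet on the output does not limit the oracle's security. It is enough that those who can take part prefer the truth in total, by a margin with a known upper bound. Our oracle then returns the truth in every equilibrium, without tokens, fees, or identities. In this model the parasite problem is caused only by counterparties who cannot take part, and it is solvable exactly when their net position is smaller than the benefit of a correct answer.

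\appendix

\section{Calculations}

\noindent\textbf{Theorem \ref{th:audit}.} \textit{In a net sound environment, four rounds of removing dominated actions leave each party with only her honest action. Hence in every equilibrium, every party takes her honest action in every audit, on or off the equilibrium path. In each scenario, the honest action is also the unique best reply to the honest actions of the others.}

\begin{proof}
Each round changes one coordinate of a party's action to its honest value. The change depends only on things she knows.

For the first two rounds, fix a scenario, a party $i$, and an outcome $\omega\ne\tent$. Hold everything fixed except $z=y_i(\omega)/\tau$. By~\eqref{eq:Q}, the weight $g(\omega)$ equals
\[
G(z)=\min\{1,e^{k-z}\},
\]
where
\[
k=\frac1\tau\Big(W(\omega)-W(\tent)-\sum_{j\ne i}y_j(\omega)\Big).
\]
Bids do not affect which bonds are forfeited. So only two terms of~\eqref{eq:payoff} depend on $z$: the \emph{trading term} $\delta\tau zG(z)$ and the flag income $\varphi_i$. Since $\lambda\le G(z)$, Lemma~\ref{lem:books} gives
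\begin{equation}\label{eq:flag}
|\varphi_i|\le\rho G(z)/3 .
\end{equation}

Put $\xi=1/\tau\le1/3$. Markdowns are integers, so $z\ne1$ implies $|z-1|\ge\xi$. The two quantities
\begin{align*}
e^{-\xi}-1+\xi&=\int_0^\xi(\xi-s)e^{-s}\,ds,\\
1-(1+\xi)e^{-\xi}&=\int_0^\xi se^{-s}\,ds
\end{align*}
are each at least $e^{-1/3}\xi^2/2>\xi^2/3$. Note also that $\delta\tau\xi^2/3=\rho$.

\medskip
\textbf{Round 1: no markdown is below $\tau$.}
Suppose $z\le1-\xi$. Then $e^{z-1}G(z)\le G(1)\le G(z)$. The function $e^{z-1}-z$ is decreasing for $z<1$. So changing $z$ to $1$ raises the trading term by at least
\[
\delta\tau G(z)\,(e^{z-1}-z)\ge\delta\tau G(z)\,(e^{-\xi}-1+\xi)>\rho G(z).
\]
By~\eqref{eq:flag}, the flag income falls by at most $2\rho G(z)/3$. The change is strictly profitable, whatever the others do.

\medskip
\textbf{Round 2: no markdown is above $\tau$.}
Net soundness implies $|W(\omega)-W(\tent)|\le B$. There is at least one other party, and all other markdowns are now at least $\tau$, so $k<0$. Hence $G(z)=e^{1-z}G(1)$ for $z\ge1$. Suppose $z\ge1+\xi$. The function $ze^{1-z}$ is decreasing for $z>1$. So changing $z$ to $1$ raises the trading term by
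\begin{align*}
\delta\tau G(1)\,(1-ze^{1-z})&\ge\delta\tau G(1)\,\big(1-(1+\xi)e^{-\xi}\big)\\
&>\rho G(1).
\end{align*}
The flag income falls by at most $2\rho G(1)/3$, so the change is strictly profitable.

\medskip
All remaining markdowns equal $\tau$. Therefore
\[
Q(\omega)=W(\omega)-W(\tent)-n\tau
\]
for $\omega\neq\tent$, and $R(\omega)=W(\omega)-W(\tent)$ for every $\omega\in\Omega$. The finding is $\theta$ in every scenario. Suppose a party places $f$ flags on a bond and the others place $f'$. Her income from that bond is
\[
\pm\frac{\rho\lambda\,3^{-f'}}{T}\cdot f3^{-f},
\]
with the plus sign exactly when the bond is false. Here $\lambda>0$ does not depend on any flags. This income is uniquely maximized at $f=1$ for a false bond, and at $f=0$ for a true bond. It remains to account for the effect of her flags on her own bonds.

\medskip
\textbf{Round 3: each party places one flag on each false bond that she does not own.}
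Changing her number of flags on such a bond to one strictly raises her flag income. It flags no bond of hers, and it cannot trigger the rule that forfeits bond $1$ when there are no flags. So the change is strictly profitable.

\medskip
\textbf{Round 4: all other flags are honest.}
Since $\omega_1\ne\omega_2$, there is a false bond. Since $n\ge2$, every false bond is now flagged by a party who does not own it. The rule for the absence of flags therefore does not apply, and a party loses her own false bonds regardless of her flags on them. So she strictly prefers to flag each of them once. Removing her flags from a true bond strictly raises her flag income, and causes no bond to be forfeited. Only the honest action remains.

\medskip
Now fix an equilibrium. Suppose that, at every audit information set, all parties use only actions that survive the first $r$ rounds; this is vacuous for $r=0$. An action removed in round $r+1$ is then strictly worse than its replacement at every node of the information set. It is optimal for no belief, so it is not used. By induction, only honest actions are used.

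Finally, suppose the others act honestly. Their actions survive every round. Applying the changes above in order converts any other action of party $i$ into her honest action by finitely many strict improvements. So her honest action is her unique best reply.
\end{proof}

\medskip
\noindent\textbf{Lemma \ref{lem:bonus}.} \textit{In a net sound environment, suppose all parties take their honest actions. If party $i$ owns false bonds worth $L_i$, then $u_i=v_i(\tent)-L_i+a$, where the bonus $a$ satisfies $0<a<1/2$ and depends neither on $i$ nor on who owns the bonds. If $\tent$ is false, then appending one true bond to the list lowers $a$.}

\begin{proof}
Exactly the false bonds are forfeited. Let $K\ge1$ be their number. By~\eqref{eq:payoff}, the formula holds with
\[
a=\delta\tau\sum_{\omega\ne\tent}g(\omega)+\rho\lambda\,3^{-n}\frac KT,
\]
where
\[
g(\omega)=e^{(W(\omega)-W(\tent))/\tau-n}.
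\]
Since $B/\tau<1/2$ and $n\ge2$, we have $0<a<e^{-3/2}+1/162<1/2$.

Now let $\tent$ be false, and append a true bond. This raises $W(\tent)$ to $W(\theta)$, so it lowers
\[
\sum_{\omega\ne\tent}g(\omega)=e^{-n}\Big(e^{-W(\tent)/\tau}\sum_{\omega\in\Omega}e^{W(\omega)/\tau}-1\Big).
\]
The new value of $\lambda$ is $e^{(\min W-W(\theta))/\tau-n}$, which is no larger than the old one. The ratio $K/T$ also falls. Hence $a$ falls.
\end{proof}

\medskip
\noindent\textbf{Theorem \ref{th:ic}.} \textit{In a net sound environment, suppose all other parties follow honest play. Then honest play is optimal for party $i$ in every scenario and after every history. In particular, honest play is an equilibrium.}

\begin{proof}
Fix a scenario and a history at which party $i$ moves. It suffices to compare honest play with her pure continuation strategies. By Theorem~\ref{th:audit}, her honest action is optimal in any audit, so we may assume that she takes it. Let $L_i$ be the total of her false bonds at the given history.

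We first bound her payoff when she posts at least one further false bond and the play does not end with $T=1$. If the disputes never end, she posts infinitely many bonds, because the others post only true ones. Her payoff is then $-\infty$. Otherwise the final tentative outcome $\omega'$ survives a whole round, with $T\ge2$, in which the others play honestly. So $v_j(\omega')\ge v_j(\theta)$ for all $j\ne i$. Since $W(\omega')\le W(\theta)$, it follows that $v_i(\omega')\le v_i(\theta)$. Her new false bond has size at least $2$, so Lemma~\ref{lem:bonus} gives
\begin{equation}\label{eq:lie}
u_i<v_i(\theta)-L_i-\tfrac32 .
\end{equation}

\underline{Case 1:} \textit{She is the querier and must propose an outcome.}
Here $L_i=0$, and honest play gives her $v_i(\theta)$. If she proposes a false $\omega$ and nobody disputes it, then every other party prefers $\omega$ to $\theta$. By net soundness her payoff $v_i(\omega)$ is then less than $v_i(\theta)$. Any play with a dispute contains a false bond, which must be hers, so~\eqref{eq:lie} applies.

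\underline{Case 2:} \textit{The tentative outcome is true.}
If she passes at all her remaining turns, the disputes end and she gets at least $v_i(\theta)-L_i$. Any dispute by her posts a false bond, so~\eqref{eq:lie} applies.

\underline{Case 3:} \textit{The tentative outcome $\tent$ is false.}
If she posts no further false bond, only two endings are possible. Either nobody disputes, or exactly one more bond is posted and it is true. Call her payoffs in these endings $U_0$ and $U_1$. By Lemma~\ref{lem:bonus},
\[
U_1=v_i(\theta)-L_i+a'
\]
for some $a'\in(0,1/2)$, no matter who posts that bond.

If $T=1$, then $U_0=v_i(\tent)$. Valuations and bonds are integers, so $U_1>U_0$ when $v_i(\theta)-L_i\ge v_i(\tent)$, and $U_1<U_0$ otherwise. If $T\ge2$, then $U_0=v_i(\tent)-L_i+a$ with $0<a-a'<1/2$. So $U_1>U_0$ when $v_i(\theta)>v_i(\tent)$, and $U_1<U_0$ otherwise.

Thus honest play has her dispute exactly when $U_1>U_0$, and she then obtains $U_1$. When $U_0>U_1$ she passes at each of her turns. She then obtains $U_0$ unless some other party with a remaining turn disputes. In that event no strategy of hers produces the first ending, and she obtains $U_1$. So honest play gives her the better of the attainable endings. This is worth at least $U_1$, which exceeds the bound~\eqref{eq:lie} on every strategy that posts a further false bond.

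Honest play is therefore optimal at every node, and hence at every information set for every belief.
\end{proof}

\end{document}
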